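# Optimal reference measures for softening bilevel problems with a convex follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlier and Mallozzi approximate bilevel problems by Gibbs measures proportional to $e^{-\lambda(\psi\pm\delta_\lambda\varphi)}\nu$, where $\psi$ and $\varphi$ are the costs of the follower and of the leader. We ask how small the weight $\delta_\lambda\to0$ can be when the follower's problem is convex and the reference measure $\nu$ is chosen as well as possible. Let the follower's strategy set be compact and convex, with metric entropy $O(|\log r|^p)$ for some $p>1$, and let $\gamma_p<p$ be the positive root of $\gamma^2=(p-1)(\gamma+1)$. We construct a single $\nu$ for which the optimistic and pessimistic approximations converge to the correct limits, pointwise and in the sense of Γ-convergence, whenever $\lambda\delta_\lambda\gg(\log\lambda)^{\gamma_p}$. This holds for all continuous costs such that $\psi$ is quasiconvex and uniformly Hölder in the follower's variable. On an infinite-dimensional simplex the exponent is sharp, whatever the reference measure. For discounted infinite-horizon followers, $p=2$ and $\gamma_p$ is the golden ratio.

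**Keywords:** bilevel optimization, Gibbs measures, Γ-convergence, metric entropy, measure contraction.

**MS Classification:** 49J45, 90C26, 60B05, 28C20.

## 1 Introduction

In a Stackelberg game, a leader commits to a strategy and a follower answers by minimizing her own cost. If she has several best responses, the leader may count on the most favourable one or guard against the worst. This gives the optimistic and the pessimistic bilevel problems, see [4]. Carlier and Mallozzi [2] approximate both by letting the follower draw her response from a Gibbs measure. Her own cost gets a large weight $\lambda$, and the leader's cost gets a smaller weight $\pm\lambda\delta_\lambda$, which serves to break ties.

The second weight distorts the follower's behaviour, so one wants it small. It must nevertheless overcome the preference of the reference measure $\nu$ for some best responses over others. In [2], $\nu$ is given, and a sufficient size for $\delta_\lambda$ is deduced from the least mass of a ball of given radius. We treat $\nu$ as an unknown and ask: *how small can the second scale be for a convex follower, if the reference measure is chosen optimally?*

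Consider a follower who chooses a sequence of actions $y_j\in[0,1]$, with a cost which is Lipschitz for the discounted distance $\sum_j2^{-j}|y_j-z_j|$. On this cube, the criterion of [2] requires $\lambda\delta_\lambda\gg(\log\lambda)^2$ for every $\nu$, and this cannot be improved for general costs. For convex costs the threshold drops to $\log\lambda$. Now add the constraint $\sum_jy_j\le1$, as for the extraction of an exhaustible resource. The entropy keeps the same order, but we prove that the threshold for convex costs becomes
$$\lambda\delta_\lambda\gg(\log\lambda)^{(1+\sqrt5)/2}.$$
We also prove that this exponent suffices for every closed convex subset of the cube. To reach it under the resource constraint, one has to give some balls far less mass than the criterion of [2] would recommend.

In finite dimension, the way Lebesgue measure scales under homotheties is the classical tool for Gibbs measures with a convex potential [6, 3]. It is also the model for the measure contraction property of Ohta [10] and Sturm [12]. Recent work on selection among minimizers by Gibbs sampling [8, 9] is finite-dimensional as well. Mixtures of uniform measures on nets, and the distinction between local and global entropy, are standard in statistics [7, 5]. Our construction is closest in purpose to the theorem of Vol'berg and Konyagin [13], which produces doubling measures from covering bounds. Our sets carry no doubling measure, and the issue is the best rate at which the constants may deteriorate. I know of no earlier result on that rate for homotheties.

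Section 2 fixes the notation. Section 3 relates Gibbs measures to a contraction inequality and treats two simple cases. The reference measure is built in section 4, and Γ-convergence is proved in section 5. Section 6 shows that the exponent is sharp. Section 7 contains further examples and remarks.

## 2 Setting

The leader's strategy set $X$ is a compact metric space. The follower's strategy set $Y$ is a compact convex subset of a normed space. Their respective costs are $\varphi,\psi\in C(X\times Y)$. The optimistic and pessimistic values are
$$\varphi_*(x):=\min_{\operatorname{argmin}\psi(x,\cdot)}\varphi(x,\cdot),\qquad \varphi^*(x):=\max_{\operatorname{argmin}\psi(x,\cdot)}\varphi(x,\cdot),$$
and $\underline{\varphi^*}$ is the lower semicontinuous (lsc) envelope of $\varphi^*$. We write $B_r(y)$ for the closed ball in $Y$, and $F^r$ for the closed $r$-neighbourhood in $Y$ of a set $F$.

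A *reference measure* is a Borel probability measure $\nu$ on $Y$ with full support. A *weight* is a family $\delta_\lambda>0$ which tends to $0$ as $\lambda\to\infty$. For $u\in C(Y)$, let $\nu_{\lambda,u}$ be the probability measure proportional to $e^{-\lambda u}\nu$. The approximations of [2] are
$$\varphi_\lambda(x):=\int_Y\varphi(x,\cdot)\,d\nu_{\lambda,\psi(x,\cdot)+\delta_\lambda\varphi(x,\cdot)},\qquad \varphi^+_\lambda(x):=\int_Y\varphi(x,\cdot)\,d\nu_{\lambda,\psi(x,\cdot)-\delta_\lambda\varphi(x,\cdot)}.$$
We say that *the scheme converges* if $\varphi_\lambda$ converges pointwise and Γ-converges to $\varphi_*$, while $\varphi_\lambda^+$ converges pointwise to $\varphi^*$ and Γ-converges to $\underline{\varphi^*}$. See [1] for Γ-convergence.

Our negative results rule out a much weaker property.

**Definition 2.1.** *A pair $(\nu,\delta_\lambda)$ is admissible if, for every convex Lipschitz $u$ and every affine Lipschitz $v$ on $Y$,*
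$$\lim_{\lambda\to\infty}\int_Yv\,d\nu_{\lambda,u+\delta_\lambda v}=\min_{\operatorname{argmin}u}v.\tag{2.1}$$
*A number $t>0$ is the threshold exponent of $Y$ if both of the following hold:*

- *some reference measure is admissible with every weight such that $\lambda\delta_\lambda/(\log\lambda)^t\to\infty$;*
- *no pair with $\lambda\delta_\lambda=O((\log\lambda)^t)$ is admissible.*

If (2.1) fails, then both modes of convergence fail for $\varphi_\lambda$ with $(\psi,\varphi)=(u,v)$, and for $\varphi_\lambda^+$ with $(\psi,\varphi)=(u,-v)$.

A set is *$r$-separated* if its points are at mutual distances larger than $r$. Let $N(r)$ be the largest cardinality of an $r$-separated subset of $Y$. Our main assumption is that, for some $p>1$,
$$\log N(r)=O(|\log r|^p)\quad\text{as }r\to0.\tag{2.2}$$
Put $q:=p-1$, and let $\gamma=\gamma_p$ be the positive root of
$$\gamma^2=q(\gamma+1).\tag{2.3}$$
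The polynomial $t^2-q(t+1)$ equals $-q$ at $t=q$ and $1$ at $t=p$. Hence $q<\gamma<p$.

Our model sets are the cube and the simplex
$$\Pi_p:=\{(y_j)_{j\ge1}:0\le y_j\le1\},\qquad\Delta_p:=\Big\{y\in\Pi_p:\sum_jy_j\le1\Big\},$$
with the norm $\|y\|=\sum_ja_j|y_j|$, where $a_j:=2^{-j^{1/q}}$. Since $\sum_ja_j^\eta<\infty$ for every $\eta>0$,
$$\log_2\sum_{j>m}a_j=-(1+o(1))\,m^{1/q}.\tag{2.4}$$
Both sets satisfy
$$\log N(r)\asymp|\log r|^p.\tag{2.5}$$
For the upper bound, discretize the first $O(|\log r|^q)$ coordinates with a mesh of order $r$. For the lower bound, let $m\asymp|\log r|^q$ be the last index with $a_m\ge\sqrt r$, and take a grid of mesh $2\sqrt r$ in $[0,1/m]^m$.

For comparison, put $\alpha_\nu(r):=\inf_y\nu(B_r(y))$. For Lipschitz costs, the criterion [2, (4.14)] amounts to $\varepsilon\lambda\delta_\lambda+\log\alpha_\nu(\varepsilon\delta_\lambda)\to\infty$ for all $\varepsilon>0$. As $\alpha_\nu(r)\le1/N(2r)$, under (2.5) it forces $\lambda\delta_\lambda/(\log\lambda)^p\to\infty$ for every $\nu$.

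Our main results are that $p$ can be replaced by $\gamma_p$ for convex followers (Theorem 5.2), and that $\gamma_p$ is the threshold exponent of $\Delta_p$ (Theorem 6.4). The letters $c,C$ denote positive constants which may change from line to line.

## 3 On Gibbs measures with a convex potential

### 3.1 A contraction inequality

**Definition 3.1.** *Let $t\ge0$. A reference measure $\nu$ satisfies $(H_t)$ if there is $C$ such that, for every compact $F\subset Y$, every $y_0\in Y$ and every $r\in(0,\frac12]$,*
$$\nu(F)\le e^{C|\log r|^t}\,\nu\Big(\big(\tfrac12F+\tfrac12y_0\big)^r\Big).$$

This inequality ensures that a one-scale Gibbs measure gives some mass to a neighbourhood of each minimizer. Recall that a function is quasiconvex if its sublevel sets are convex.

**Lemma 3.2.** *Let $\nu$ satisfy $(H_t)$, and let $\varepsilon,L>0$ and $\alpha\in(0,1]$. There are $C$ and $\lambda_0$ with the following property. If $u$ is quasiconvex, $|u(y)-u(z)|\le L\|y-z\|^\alpha$ on $Y$, and $y_0\in\operatorname{argmin}u$, then*
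$$\nu_{\lambda,u}(B_\varepsilon(y_0))\ge e^{-C(\log\lambda)^t}\quad\text{for }\lambda\ge\lambda_0.$$

*Proof.* We may assume $\min u=0$. Let $h(y):=(y+y_0)/2$, and fix $n$ with $2^{-n}\operatorname{diam}Y\le\varepsilon/2$. Put $r:=\frac12\lambda^{-1/\alpha}$, where $\lambda\ge2$ is so large that $2r\le\varepsilon/2$.

For $s\ge0$, set $F_0:=\{u\le s\}$ and $F_{i+1}:=(h(F_i))^r$. Each point of $F_n$ is within $r+r/2+\dots\le2r$ of $h^n(F_0)$. Since $F_0$ is convex and contains $y_0$, we have $h^n(F_0)\subset F_0\cap B_{\varepsilon/2}(y_0)$. Applying $(H_t)$ $n$ times therefore gives
$$\nu(\{u\le s\})\le e^{Cn|\log r|^t}\,\nu\big(\{u\le s+L/\lambda\}\cap B_\varepsilon(y_0)\big).$$
Multiply by $\lambda e^{-\lambda s}$ and integrate over $s\ge0$. This yields
$$\int_Ye^{-\lambda u}d\nu\le e^{Cn|\log r|^t+L}\int_{B_\varepsilon(y_0)}e^{-\lambda u}d\nu.\qquad\square$$

### 3.2 Two simple cases

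If $Y$ is a convex body in $\mathbb R^d$, normalized Lebesgue measure satisfies $(H_0)$, with the factor $2^d$.

On $\Pi_p$, the product of the Lebesgue measures satisfies $(H_q)$. Indeed, by (2.4) there is $m\le C|\log r|^q$ with $\sum_{j>m}a_j\le r$. Consider the map which acts as $y\mapsto(y+y_0)/2$ on the first $m$ coordinates and leaves the others unchanged. It multiplies the measure of every compact set by $2^{-m}$, and it differs from the homothety by at most $r$.

The second argument uses the fact that the early coordinates place no constraint on the later ones. This fails on $\Delta_p$, where $y_1\ge1-r$ forces all the other coordinates to be at most $r$.

## 4 Choosing the reference measure under general assumptions

In this section we assume (2.2). Rescaling the norm, we also assume $\operatorname{diam}Y\le1$. For $k\ge0$, put $r_k:=2^{-k}$ and $N_k:=N(r_k)$, and fix an $r_k$-separated set $D_k\subset Y$ with $N_k$ points. The balls $B_{r_k}(z)$, $z\in D_k$, cover $Y$. We have $N_0=1$, and $\log N_k\le c_0k^p$ for some $c_0$.

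Convexity first gives two counting estimates.

**Lemma 4.1.** *There is $c_1>0$ such that the following holds for $k\ge1$.*

*(i) For every integer $n\ge0$, a subset of $Y$ of diameter at most $2^nr_k$ is covered by at most $e^{c_1nk^q}$ closed sets of diameter at most $r_k$. In particular it contains at most $e^{c_1nk^q}$ points of $D_k$.*

*(ii) If $0\le l<k$ and $\operatorname{diam}F\le4r_l$, then $\#(D_k\cap F)\le e^{5c_1k^q}N_k/N_l$.*

*Proof.* (i) Let $F\subset Y$ have diameter at most $2r_k$, and let $P$ be a maximal $(r_k/2)$-separated subset of $F$. Fix $\bar y\in Y$. To $(z_1,\dots,z_k)\in P^k$ associate the point
$$\bar y+\sum_{i=1}^k8^{-i}(z_i-\bar y)\in Y.$$
If two sequences first differ at the index $i$, the corresponding points are at distance larger than
$$8^{-i}(r_k/2-2r_k/7)\ge r_{4k+3}.$$
Hence $(\#P)^k\le N_{4k+3}$, and so $\log\#P\le c_1k^q$. The balls of radius $r_k/2$ centred on $P$ cover $F$, which settles the case $n=1$. The general case follows by iteration, starting from diameter $1$ if $n>k$.

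(ii) Consider the pairs $(z,z')\in(D_k\cap F)\times D_l$ whose midpoint lies in a given ball of radius $r_k$. The points $z'$ which occur form a set of diameter at most $4r_l+4r_k\le8r_l$. There are thus at most $e^{3c_1l^q}$ of them, and this also holds for $l=0$. For each $z'$, the points $z$ form a set of diameter at most $4r_k$, so there are at most $e^{2c_1k^q}$ of them. Since $N_k$ balls of radius $r_k$ cover $Y$, we get $N_l\,\#(D_k\cap F)\le e^{5c_1k^q}N_k$. $\square$

For a finite measure $m$ on $Y$, define
$$Q(m,r):=\sup\{m(F):\operatorname{diam}F\le r\},\qquad M_k(m):=N_k\,Q(m,r_k).$$
Thus $M_k$ compares $m$ with a uniform distribution at resolution $r_k$, and $M_0(m)=m(Y)$. Lemma 4.1(i) gives
$$Q(m,2^nr_k)\le e^{c_1nk^q}Q(m,r_k).\tag{4.1}$$

We start from measures which are well spread at every resolution. Let $Z_k$, $k\ge1$, be independent random points, with $Z_k$ uniform on $D_k$. Let $\sigma$ be the law of the convex combination $\sum_{k\ge1}Z_k/(k(k+1))\in Y$. Conditioning on all the variables except $Z_k$ shows that
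$$Q\Big(\sigma,\frac{r_k}{k(k+1)}\Big)\le\frac1{N_k}.\tag{4.2}$$
The same conditioning, with (4.1) applied to the law of $Z_k$, gives
$$M_k(\sigma)\le e^{c_1k^q\lceil\log_2(k(k+1))\rceil}\le e^{Ck^\gamma},$$
because $\gamma>q$.

For $j\ge1$, let $\sigma_j$ be the law of $(1-r_j)Z_j+r_jW$, where $W$ has law $\sigma$ and is independent of $Z_j$. This point is within $r_j$ of $Z_j$. Moreover $Q(\sigma_j,r_k)\le Q(\sigma,2^jr_k)$. Hence, for all $y\in Y$ and $k\ge1$,
$$\sigma_j(B_{2r_j}(y))\ge\frac1{N_j},\qquad M_k(\sigma_j)\le e^{c_1jk^q+Ck^\gamma}.\tag{4.3}$$

The next lemma supplies the mass that the contraction inequality asks for at one given resolution.

**Lemma 4.2.** *For every $k\ge1$ and every finite measure $m$ on $Y$, there is a finite measure $T_km$ on $Y$ such that*
$$T_km\Big(B_{3r_k}\big(\tfrac{y+y'}2\big)\Big)\ge m(B_{r_k}(y))\quad\text{for all }y,y'\in Y,\tag{4.4}$$
*and, for every $l\ge0$,*
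$$M_l(T_km)\le e^{6c_1K^q}M_K(m),\qquad\text{where }K:=\max(k,l).\tag{4.5}$$

*Proof.* For $z\in D_k$, consider the nonempty compact set of pairs $(y,y')\in Y^2$ whose midpoint lies in $B_{r_k}(z)$. The function $m(B_{r_k}(y))$ is upper semicontinuous, so it attains its maximum on this set at some pair $(y_z,y_z')$. Let $m_z$ be the image of the restriction of $m$ to $B_{r_k}(y_z)$ under $y\mapsto(y+y'_z)/2$. It is carried by $B_{3r_k/2}(z)$. Set
$$T_km:=\sum_{z\in D_k}m_z.$$

Given $y,y'$, choose $z\in D_k$ within $r_k$ of their midpoint. Then $m_z$ is carried by the ball on the left of (4.4), and its mass is at least $m(B_{r_k}(y))$. This proves (4.4).

Now let $\operatorname{diam}F\le r_l$. The points $z$ with $m_z(F)>0$ form a set of diameter at most $r_l+3r_k$.

If $l\ge k$, there are at most $e^{2c_1k^q}$ such points. For each of them,
$$m_z(F)\le Q(m,2r_l)\le e^{c_1l^q}Q(m,r_l).$$

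If $l<k$, there are at most $e^{5c_1k^q}N_k/N_l$ such points, by Lemma 4.1(ii). For each of them,
$$m_z(F)\le Q(m,2r_k)\le e^{c_1k^q}Q(m,r_k).$$
In both cases (4.5) follows. $\square$

The added mass must in turn satisfy the contraction inequality, at all resolutions. We therefore sum over all compositions of the maps $T_k$, in the spirit of Rubio de Francia's iteration [11]. The bound (4.5) deteriorates at fine resolutions, so long compositions need coefficients which decay faster than geometrically. This is where (2.3) enters.

**Theorem 4.3.** *Under (2.2), there is a reference measure on $Y$ which satisfies $(H_{\gamma_p})$.*

*Proof.* Call *word* a finite sequence $w=(j;k_1,\dots,k_i)$ of positive integers, with $i\ge0$. Define
$$m_w:=T_{k_i}\cdots T_{k_1}\sigma_j,\qquad n(w):=j+i,\qquad E(w):=n(w)^{\gamma+1}+k_1^\gamma+\dots+k_i^\gamma.$$

*Step 1: the mass of $m_w$.* For all $n,K\ge1$,
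$$nK^q\le n^{\gamma+1}+K^\gamma.\tag{4.6}$$
This is clear if $K^q\le n^\gamma$. Otherwise $nK^q\le K^{q(\gamma+1)/\gamma}=K^\gamma$, by (2.3).

If $i=0$, then $m_w(Y)=1$. If $i\ge1$, let $K:=\max(k_1,\dots,k_i)$. Apply (4.5) $i$ times, starting from $l=0$, and then use (4.3). We obtain
$$m_w(Y)\le e^{6c_1iK^q}M_K(\sigma_j)\le e^{6c_1n(w)K^q+CK^\gamma}.$$
By (4.6), there is $c_2$ such that $m_w(Y)\le e^{c_2E(w)}$ for every word.

*Step 2: the measure.* Choose $B$ so large that $\sum_{k\ge1}e^{-Bk^\gamma}\le1$ and $\sum_{n\ge1}ne^{-Bn^{\gamma+1}}\le1$. Then $\sum_we^{-BE(w)}\le1$. Set
$$A:=2c_2+2B+c_0,\qquad\tilde\nu:=\sum_we^{-AE(w)}m_w.$$
This measure is finite by Step 1. The word with $j=k$ and $i=0$ gives, by (4.3),
$$\tilde\nu(B_{2r_k}(z))\ge e^{-Ak^{\gamma+1}}/N_k\ge e^{-(A+c_0)k^{\gamma+1}}\quad\text{for all }z\in Y,\ k\ge1,\tag{4.7}$$
where we used $p<\gamma+1$. In particular $\tilde\nu$ has full support. Let $\nu$ be its normalization.

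*Step 3: contraction of balls.* Fix $y,y'\in Y$ and $k\ge1$, and put $V:=B_{3r_k}((y+y')/2)$. We split the sum which defines $\tilde\nu(B_{r_k}(y))$ according to the size of $n(w)$.

Suppose $n(w)\le2k$, and let $w'$ be the word obtained by appending $k$ to $w$. Then
$$E(w')-E(w)\le k^\gamma+(\gamma+1)(3k)^\gamma,$$
and $m_w(B_{r_k}(y))\le m_{w'}(V)$ by (4.4). Since $w\mapsto w'$ is injective, these words contribute at most $e^{Ck^\gamma}\tilde\nu(V)$.

The words with $n(w)>2k$ contribute at most
$$\sum_{n(w)>2k}e^{-(A-c_2)E(w)}\le e^{-(A-c_2-B)(2k)^{\gamma+1}}\le e^{-(A+c_0)k^{\gamma+1}}\le\tilde\nu(V).$$
Here we used $2(A-c_2-B)=A+c_0$ and (4.7). Altogether,
$$\nu(B_{r_k}(y))\le e^{Ck^\gamma}\,\nu\Big(B_{3r_k}\big(\tfrac{y+y'}2\big)\Big).\tag{4.8}$$

*Step 4: contraction of sets.* Let $F$ be compact and $y_0\in Y$. Sum (4.8), with $y'=y_0$, over those $y\in D_k$ for which $B_{r_k}(y)$ meets $F$. The balls on the right lie in $(\frac12F+\frac12y_0)^{4r_k}$. A given point belongs to at most $e^{4c_1k^q}$ of them, because the corresponding points $y$ form a set of diameter at most $12r_k$. Since $q<\gamma$, we get
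$$\nu(F)\le e^{Ck^\gamma}\,\nu\Big(\big(\tfrac12F+\tfrac12y_0\big)^{4r_k}\Big).$$
Taking the least $k$ with $4r_k\le r$ gives $(H_\gamma)$. $\square$

## 5 Γ-convergence in the optimistic and pessimistic cases

The passage to Γ-convergence follows the arguments of [2, sections 5 and 6]. The difference is that our hypothesis bears on the Gibbs mass of fixed balls instead of the $\nu$-mass of small ones.

**Proposition 5.1.** *Let $\nu$ be a reference measure and $\delta_\lambda$ a weight with $\lambda\delta_\lambda\to\infty$. Assume that, for every $\varepsilon>0$,*
$$-\log\nu_{\lambda,\psi(x,\cdot)}(B_\varepsilon(y_0))=o(\lambda\delta_\lambda),\tag{5.1}$$
*uniformly in $x\in X$ and $y_0\in\operatorname{argmin}\psi(x,\cdot)$. Then the scheme converges.*

*Proof.* Let $x_\lambda\to x$ and $u:=\psi(x,\cdot)$. The functions $w_\lambda:=\psi(x_\lambda,\cdot)\pm\delta_\lambda\varphi(x_\lambda,\cdot)$ converge uniformly to $u$. Given $\eta>0$, as soon as $\|w_\lambda-u\|_\infty\le\eta$ we have
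$$\nu_{\lambda,w_\lambda}(\{u\ge\min u+4\eta\})\le\frac{e^{-\lambda\eta}}{\nu(\{u<\min u+\eta\})}\longrightarrow0.\tag{5.2}$$
Hence the weak cluster points of $\nu_{\lambda,w_\lambda}$ are carried by $\operatorname{argmin}u$, and
$$\liminf_\lambda\varphi_\lambda(x_\lambda)\ge\varphi_*(x),\qquad\limsup_\lambda\varphi^+_\lambda(x_\lambda)\le\varphi^*(x).\tag{5.3}$$

Next, choose $\varepsilon$ such that $|\varphi(x,y)-\varphi(x,z)|\le\eta$ whenever $x\in X$ and $\|y-z\|\le\varepsilon$. For $x\in X$, put $u:=\psi(x,\cdot)$ and $v:=\varphi(x,\cdot)$, and take $y_0\in\operatorname{argmin}u$ with $v(y_0)=\varphi_*(x)$. The measure $\nu_{\lambda,u+\delta_\lambda v}$ is proportional to $e^{-\lambda\delta_\lambda v}\nu_{\lambda,u}$, so
$$\nu_{\lambda,u+\delta_\lambda v}(\{v\ge\varphi_*(x)+2\eta\})\le\frac{e^{-\lambda\delta_\lambda\eta}}{\nu_{\lambda,u}(B_\varepsilon(y_0))}.$$
By (5.1), the right-hand side tends to $0$ uniformly in $x$. The same argument applies to $-\varphi$. Therefore, uniformly on $X$,
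$$\varphi_\lambda\le\varphi_*+o(1),\qquad\varphi_\lambda^+\ge\varphi^*-o(1).\tag{5.4}$$

Together, (5.3) and (5.4) give both pointwise limits and the Γ-convergence of $\varphi_\lambda$. By (5.4), the Γ-liminf of $\varphi_\lambda^+$ is at least $\underline{\varphi^*}$. Its Γ-limsup is lsc [1, Proposition 1.28] and is at most the pointwise limit $\varphi^*$. It is therefore at most $\underline{\varphi^*}$. $\square$

**Theorem 5.2.** *Let $Y$ satisfy (2.2). There is a reference measure $\nu$, depending only on $Y$ and $p$, with the following property. Let $\varphi,\psi\in C(X\times Y)$, and assume that the functions $\psi(x,\cdot)$ are quasiconvex and Hölder, with exponent and constant independent of $x$. Then the scheme converges for every weight such that*
$$\frac{\lambda\delta_\lambda}{(\log\lambda)^{\gamma_p}}\to\infty.$$
*The same conclusion holds with $t$ in place of $\gamma_p$ for any reference measure satisfying $(H_t)$.*

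*Proof.* Under $(H_t)$, Lemma 3.2 gives (5.1), so Proposition 5.1 applies. Theorem 4.3 provides a measure satisfying $(H_{\gamma_p})$. $\square$

Since $X$ is compact, it follows that $\min\varphi_\lambda\to\min\varphi_*$ and $\min\varphi^+_\lambda\to\inf\varphi^*$. Cluster points of minimizers minimize $\varphi_*$ and $\underline{\varphi^*}$ respectively.

## 6 The exponent cannot be improved

We show that a small weight makes two opposite demands on $\nu$. It requires substantial mass near every segment (Lemma 6.2), and very little mass near an edge of the simplex (Lemma 6.3). Both rest on a converse to Proposition 5.1.

Throughout this section, $\nu$ is a reference measure and $\delta_\lambda$ is a weight with $\lambda\delta_\lambda=O(g(\lambda))$, where $g(\lambda)\to\infty$.

**Lemma 6.1.** *Let $u,\ell\in C(Y)$, and assume that (2.1) holds with $v=\varepsilon\ell$ for every $\varepsilon>0$. Then, for every $b>\min_{\operatorname{argmin}u}\ell$,*
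$$-\log\nu_{\lambda,u}(\{\ell<b\})=o(g(\lambda)).$$

*Proof.* By (5.2), the cluster points of $\mu_\lambda:=\nu_{\lambda,u+\delta_\lambda\varepsilon\ell}$ are carried by $\operatorname{argmin}u$. By (2.1), they are carried by the minimizers of $\ell$ on this set. Hence $\mu_\lambda(\{\ell<b\})\to1$. On the other hand,
$$\mu_\lambda\le e^{\varepsilon\lambda\delta_\lambda(\max\ell-\min\ell)}\,\nu_{\lambda,u}.$$
As $\varepsilon$ is arbitrary, the claim follows. $\square$

**Lemma 6.2.** *Let $(\nu,\delta_\lambda)$ be admissible, let $S\subset Y$ be a segment with distinct endpoints, and let $\kappa>1$. Put $Z(\lambda):=\int_Ye^{-\lambda\operatorname{dist}(\cdot,S)^\kappa}d\nu$. There is $R>1$ such that*
$$\log Z(\lambda)-\log Z(R\lambda)=o(g(\lambda)).\tag{6.1}$$
*In particular, if $g(\lambda)=(\log\lambda)^t$ with $t>0$, then $-\log\nu(S^r)=o(|\log r|^{t+1})$ as $r\to0$.*

*Proof.* By the Hahn–Banach theorem there is an affine Lipschitz function $\ell$, with $|\ell|\le\frac12$ on $Y$, which takes the values $-2\eta$ and $2\eta$ at the endpoints of $S$, for some $\eta>0$. Let
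$$d:=\operatorname{dist}(\cdot,S),\qquad u:=d^\kappa(1+\ell)^{1-\kappa}.$$
The function $(s,a)\mapsto s^\kappa a^{1-\kappa}$ is convex on $[0,\infty)\times(0,\infty)$ and nondecreasing in $s$. Hence $u$ is convex. It is also Lipschitz, and $\operatorname{argmin}u=S$.

We have $u\le d^\kappa$ on $\{\ell\ge0\}$, and $u\ge Rd^\kappa$ on $\{\ell<-\eta\}$, where $R:=(1-\eta)^{1-\kappa}>1$. Lemma 6.1 gives
$$\int_{\{\ell\ge0\}}e^{-\lambda d^\kappa}d\nu\le\int_Ye^{-\lambda u}d\nu\le e^{o(g(\lambda))}\int_{\{\ell<-\eta\}}e^{-\lambda u}d\nu\le e^{o(g(\lambda))}Z(R\lambda).$$
Replacing $\ell$ by $-\ell$ gives the same bound for the integral over $\{\ell\le0\}$. Adding the two bounds proves (6.1), since $Z$ is nonincreasing.

Now let $g(\lambda)=(\log\lambda)^t$ and $\kappa=2$. Summing (6.1) along the powers of $R$ gives $-\log Z(\lambda)=o((\log\lambda)^{t+1})$. It remains to note that $Z(r^{-3})\le\nu(S^r)+e^{-1/r}$. $\square$

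**Lemma 6.3.** *Let $Y=\Delta_p$, and let $S=[e_1,e_2]$ be the edge joining the first two unit vectors. Assume that $-\log\nu(S^r)=o(|\log r|^s)$ for some $s>p$. If*
$$\lambda\delta_\lambda=O\big((\log\lambda)^{qs/(s-1)}\big),$$
*then $(\nu,\delta_\lambda)$ is not admissible.*

*Proof.* Put $\theta:=1/(s-1)$, so that $\theta<1/q$ and $\theta s=1+\theta$. Set
$$\rho_j:=2^{-j^\theta},\qquad\lambda_m:=\frac1{a_m\rho_m}.$$
Then $\log_2\lambda_m\sim m^{1/q}$.

Let $\xi_j$, $j\ge4$, be independent and uniform on $[0,j^{-2}]$. Consider the random convex Lipschitz cost
$$u(y):=\sum_{j\ge4}a_j\big(|y_j-\xi_jy_3|-\rho_j\big)_+.$$
It vanishes at the point $\frac12(0,0,1,\xi_4,\xi_5,\dots)\in\Delta_p$. Suppose the pair is admissible, and let $U:=\{y_3>\frac14\}$. For every value of $\xi$, Lemma 6.1 with $\ell(y)=-y_3$ gives
$$-\log\nu_{\lambda_m,u}(U)=o\big((\log\lambda_m)^{q(1+\theta)}\big)=o(m^{1+\theta}).\tag{6.2}$$

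We first bound the normalizing integral from below. Let $r:=a_2\rho_{2m}$ and $y\in S^r$. Then $1-y_1-y_2\le\rho_{2m}$, so $y_j\le\rho_{2m}$ for *all* $j\ge3$. The terms of $u(y)$ with $j\le2m$ therefore vanish. By (2.4), for large $m$,
$$u(y)\le\sum_{j>2m}a_j\le1/\lambda_m.$$
Since $|\log r|^s\asymp m^{1+\theta}$, we obtain
$$\int_Ye^{-\lambda_mu}d\nu\ge e^{-1}\nu(S^r)\ge e^{-o(m^{1+\theta})}.\tag{6.3}$$

We now bound the integral over $U$ from above. For fixed $y\in U$, the variables $y_j-\xi_jy_3$ are independent, with densities at most $4j^2$. For $4\le j\le m$ this gives
$$\mathbb E\,e^{-\lambda_ma_j(|y_j-\xi_jy_3|-\rho_j)_+}\le4j^2\Big(2\rho_j+\frac2{\lambda_ma_j}\Big)\le16j^2\rho_j.$$
By Fubini's theorem, for some $c>0$ and all large $m$,
$$\mathbb E\int_Ue^{-\lambda_mu}d\nu\le\prod_{j=4}^m16j^2\rho_j\le e^{-2cm^{1+\theta}}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\int_Ue^{-\lambda_mu}d\nu\le e^{-cm^{1+\theta}}$ for all large $m$. Together with (6.3), this contradicts (6.2). $\square$

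**Theorem 6.4.** *For every $p>1$, the threshold exponent of $\Delta_p$ is $\gamma_p$. In particular, that of $\Delta_2$ is $(1+\sqrt5)/2$.*

*Proof.* The first requirement of Definition 2.1 follows from Theorem 5.2. For the second, suppose that $(\nu,\delta_\lambda)$ is admissible and $\lambda\delta_\lambda=O((\log\lambda)^\gamma)$. By Lemma 6.2, the hypothesis of Lemma 6.3 holds with $s=\gamma+1>p$. By (2.3), $qs/(s-1)=\gamma$. Lemma 6.3 then shows that the pair is not admissible, a contradiction. $\square$

## 7 Examples and remarks

### 7.1 The range of the threshold exponent

**Proposition 7.1.** *Let $p>1$. If $Y$ satisfies (2.5), then no pair with $\lambda\delta_\lambda=O((\log\lambda)^{p-1})$ is admissible. The threshold exponent of $\Pi_p$ is $p-1$. The numbers which occur as threshold exponents of sets satisfying (2.5) are exactly those of $[p-1,\gamma_p]$.*

*Proof.* Assume $\operatorname{diam}Y\le1$, and let $\nu$ be any reference measure. Let $S=[W,W']$, where $W,W'$ are independent with the law $\sigma$ of section 4. By (4.2), $\sigma$ has no atoms, so $W\ne W'$ almost surely.

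A point of $S^{r_k}$ is within $2r_k$ of one of the points $(1-ir_k)W+ir_kW'$, $0\le i\le2^k$. For each $i$, condition on the endpoint with the smaller coefficient. This gives
$$\mathbb E\,\nu(S^{r_k})\le(2^k+1)\,Q(\sigma,8r_k).\tag{7.1}$$
By (4.2) and (2.5), the right-hand side is at most $e^{-2ck^p}$ for large $k$. By the Borel–Cantelli lemma, some segment with distinct endpoints satisfies
$$\nu(S^{r_k})\le e^{-ck^p}\quad\text{for all large }k.\tag{7.2}$$
Lemma 6.2 with $t=p-1$ now gives the first claim. The second follows from it, section 3.2 and Theorem 5.2. The first claim and Theorem 5.2 also exclude threshold exponents outside $[p-1,\gamma_p]$.

Finally, let $1<p'\le p$ and $Y=\Pi_p\times\Delta_{p'}$, with the sum of the norms. This set satisfies (2.5). Put $t:=\max(p-1,\gamma_{p'})$. The product of the measures from section 3.2 and Theorem 4.3 satisfies $(H_t)$. To see this, apply the map of section 3.2 in the first factor, and then $(H_{\gamma_{p'}})$ in each fibre.

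Conversely, the marginals of an admissible measure are admissible with the same weight, as one sees by taking costs which depend on one factor only. So the threshold exponent of $Y$ is $t$. As $p'$ varies, $\gamma_{p'}$ covers $(0,\gamma_p]$. $\square$

### 7.2 Without convexity the exponent is $p$

Assume (2.5). Let $\nu^0$ be the mixture of the uniform measures on the sets $D_k$, $k\ge1$, with coefficients $1/(k(k+1))$. Then $-\log\alpha_{\nu^0}(r)=O(|\log r|^p)$. For an $L$-Lipschitz cost $u$ with minimizer $y_0$, and for $r\le\varepsilon$,
$$\nu^0_{\lambda,u}(B_\varepsilon(y_0))\ge e^{-\lambda Lr}\alpha_{\nu^0}(r).\tag{7.3}$$
Take $r=1/\lambda$. By Proposition 5.1, the scheme converges for all uniformly Lipschitz follower costs when $\lambda\delta_\lambda/(\log\lambda)^p\to\infty$, in agreement with [2].

No reference measure $\nu$ does better. Let $y_0$ and $y_1$ be the endpoints of a segment satisfying (7.2). Let $\ell$ be affine and Lipschitz, with $\ell(y_0)=0$ and $\ell(y_1)=3$, and let $u$ be the distance to $\{y_0\}\cup\{\ell\ge2\}$. Then $\int_Ye^{-\lambda u}d\nu\ge\nu(\{\ell>2\})>0$. For $\lambda=4^k$ and $k$ large,
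$$\int_{\{\ell<1\}}e^{-\lambda u}d\nu\le\nu(B_{r_k}(y_0))+e^{-2^k}\le2e^{-ck^p}.$$
By Lemma 6.1, if $\lambda\delta_\lambda=O((\log\lambda)^p)$, then (2.1) fails for this $u$ and some $v=\varepsilon\ell$.

### 7.3 Maximizing $\alpha_\nu$ can be the wrong choice

On $\Delta_p$, suppose that $-\log\alpha_\nu(r)=O(|\log r|^p)$, which is the best possible order for the criterion of [2]. Then Lemma 6.3 applies for every $s>p$, and $qs/(s-1)\to p$ as $s\to p$. So $\nu$ is not admissible with $\delta_\lambda=(\log\lambda)^t/\lambda$ for any $t<p$. With such a measure, convexity does not improve the exponent at all.

### 7.4 A case where convexity does not change the power of $\lambda$

Suppose now that $\log N(r)\asymp r^{-a}$ with $a>0$, and that $\lambda\delta_\lambda=\lambda^b$ with $0<b<1$. Take $r=\lambda^{-1/(1+a)}$ in (7.3). It shows that, with $\nu^0$, the scheme converges for all uniformly Lipschitz follower costs when $b>a/(1+a)$.

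Conversely, let $(\nu,\delta_\lambda)$ be admissible, and fix $a'\in(0,a)$ and $\kappa>1$. Estimates (4.2) and (7.1) do not use (2.2). They yield a segment $S$ with $\nu(S^{r_k})\le\exp(-r_k^{-a'})$ for large $k$. For $\lambda=r_k^{-\kappa-a'}$ we then have
$$Z(\lambda)\le\nu(S^{r_k})+e^{-\lambda r_k^\kappa}\le2\exp\big(-\lambda^{a'/(\kappa+a')}\big).$$
On the other hand, summing (6.1) gives $-\log Z(\lambda)=o(\lambda^b)$. Letting $a'\to a$ and $\kappa\to1$, we get $b\ge a/(1+a)$. The critical power of $\lambda$ is thus the same with and without convexity.

Finally, all our results concern convergence as $\lambda\to\infty$. They give no rate for it, and we have not studied how to sample efficiently from the measure of Theorem 4.3.
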